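\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\begin{frontmatter}
\title{On the Value of Timing in Campaigns for Competing Innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the two-technology adoption-opinion model of Alutto et al., quality fixes
the ratio of the two adoption levels in each community, while opinions
determine their size. We ask how much this size can be increased by timing
alone. To this end, we compare long-run average adoption under an arbitrary
opinion campaign with the equilibrium of the constant campaign having the same
mean. Suppose that adoption feedback accounts for at most a share $h$ of each
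equilibrium opinion. Over all networks, admissible rates and campaigns, the
supremum of the gain is exactly $(5-4h)/(2-4h)$ if $h<1/2$, and is infinite
otherwise. For any feedback strength, no campaign beats the equilibrium
obtained by multiplying the switching rates by $4$, and this factor is optimal.
The extremal examples use fast rates. In the limit of slow switching, large
quality gap and weak feedback, the supremum is
$\max_{y>0}3(e^y-1)/(y(e^y+2))\approx1.0926$. It is approached by promoting the
worse technology shortly before the better one. The upper bounds assume neither
periodic campaigns nor convergent trajectories.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Models of innovation diffusion, starting with \cite{Bass}, are often used to
decide how a product should be promoted. \cite{A26a} recently proposed a
network model in which two technologies compete, dissatisfied users of either
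one switch to the other, and the switching rates depend on opinions of
Friedkin--Johnsen type \citep{FJ}. Its adoption-diffused equilibrium has a
remarkable property: in each community, the ratio of the two adoption levels
depends only on the dissatisfaction rates. Promotion can enlarge the market,
but cannot redistribute it.

Time-varying promotion has been considered in this family of models.
\cite{A25} design predictive controllers for a single technology. \cite{A26b}
extend the competitive model to any number of technologies, prove convergence
under weak feedback, and derive necessary optimality conditions for
finite-horizon opinion shaping. To our knowledge, no bound is available on the
long-run advantage of such policies over constant ones in the competitive
model.

In marketing, the comparison of pulsed and even advertising is classical
\citep{Sasieni,Feinberg}. Depending on the model, rivals should pulse out of
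phase \citep{VB} or in phase \citep{FH}. In control theory, the advantage of a
periodic input over its mean is called the gain of entrainment. It is never
positive for a linear system with a bottleneck entrance
\citep{Sadeghi,Katriel}, nor for the ribosome flow model \citep{MM}. For a
class of bilinear systems that includes master equations, it vanishes to first
order in the amplitude \citep{Katz}. On the other hand, periodic rates are
known to pump probability around the cycles of a Markov chain \citep{CKS}.

These results do not determine what timing is worth for two competing
technologies. In the model of \cite{A26a}, each technology supplies the future
customers of its rival, so that a well-timed campaign can keep the population
moving as a cohort. The resulting wave of adoption then acts as a free campaign
in neighboring communities. We determine the largest possible gain as a
function of the strength of this feedback (Theorems~\ref{thm:upper}
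and~\ref{thm:sharp}). It tends to $5/2$ for weak feedback, and is bounded
independently of the network exactly when the bound on the feedback share is
below $1/2$. We also show that a gain persists for arbitrarily slow rates, and
we find its exact limiting value when the quality gap is large and the feedback
is weak (Theorem~\ref{thm:slow}).

Section~\ref{sec:model} describes the controlled model.
Section~\ref{sec:bounds} proves the general bounds and their sharpness, and
Section~\ref{sec:slow} treats slow switching. Section~\ref{sec:num} evaluates
the bounds, and Section~\ref{sec:concl} states what remains open.

\subsection{Notation}
Inequalities and upper limits of vectors are taken entry by entry, and
$\boldsymbol0$, $\boldsymbol1$ are the constant vectors. For a technology
$k\in\{1,2\}$, the other one is called $\ell$. For a bounded sequence $z$,
extended by zero to negative times, $\av{z}$ is the limit of
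$T^{-1}\sum_{t=0}^{T-1}z(t)$ along a fixed sequence of horizons $T\to\infty$.
By diagonal extraction, every sequence of horizons has a subsequence along
which the countably many averages used below exist. We always pass to such a
subsequence. These averages are invariant under time shifts and vanish on
summable sequences.

\section{Model Description}\label{sec:model}
There are $n$ communities. In community $i$, a fraction $s_i$ has never
adopted, a fraction $a_i^{[k]}$ uses technology $k$, and a fraction $d_i^{[k]}$
has abandoned it. The corresponding compartments are $S$, $A^{[k]}$ and
$D^{[k]}$. The opinion about technology $k$ is $x_i^{[k]}$. First adoptions and
switches produce the flows
\[
g_i^{[k]}=\beta_i^{[k]}x_i^{[k]}s_i\,(Wa^{[k]})_i,\qquad
f_i^{[k]}=\gamma_i^{[k]}x_i^{[k]}d_i^{[\ell]} .
\]
With all right-hand sides evaluated at time $t$, the dynamics is
\begin{subequations}\label{eq:model}
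\begin{align}
s_i(t+1)&=s_i-g_i^{[1]}-g_i^{[2]},\label{eq:s}\\
a_i^{[k]}(t+1)&=(1-\delta_i^{[k]})a_i^{[k]}+g_i^{[k]}+f_i^{[k]},\label{eq:a}\\
d_i^{[k]}(t+1)&=d_i^{[k]}+\delta_i^{[k]}a_i^{[k]}-f_i^{[\ell]},\label{eq:d}\\
x^{[k]}(t+1)&=(I-\Lambda^{[k]}-\Xi^{[k]})p^{[k]}\nonumber\\
&\quad+\Lambda^{[k]}\tilde Wx^{[k]}+\Xi^{[k]}Wa^{[k]}.\label{eq:x}
\end{align}
\end{subequations}
We write $\Lambda^{[k]}$, $\Xi^{[k]}$, $\Delta^{[k]}$ for the diagonal matrices
with entries $\lambda_i^{[k]}$, $\xi_i^{[k]}$, $\delta_i^{[k]}$. The choice
$p^{[k]}(t)=x^{[k]}(0)$ gives the model of \cite{A26a}. Letting the
predisposition $p^{[k]}(t)\in[0,1]^n$ vary is the opinion-shaping control of
\cite{A25,A26b}.

\begin{assumption}\label{ass}
The matrices $W,\tilde W$ are row-stochastic and $W$ is irreducible. For all
$i,k$ we have $\beta_i^{[k]},\lambda_i^{[k]}\ge0$,
$0<\beta_i^{[1]}+\beta_i^{[2]}<1$, $\gamma_i^{[k]}\in(0,1)$,
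$\delta_i^{[k]}\in(0,1]$ and $0<\xi_i^{[k]}<1-\lambda_i^{[k]}$. The initial
state is in $[0,1]^{7n}$, and the five fractions of each community sum to one.
\end{assumption}

Equations \eqref{eq:s}--\eqref{eq:d} apply a stochastic matrix to the five
fractions, and \eqref{eq:x} is a convex combination. The conditions on the
state therefore hold at all times.

A \emph{campaign with budget} $\bar p=(\bar p^{[1]},\bar p^{[2]})\in(0,1]^{2n}$
is any sequence $p(t)\in[0,1]^{2n}$ such that
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}p(t)\le\bar p .
\]
It may be generated by an arbitrary feedback policy. Our benchmark is the
adoption-diffused equilibrium of the constant campaign $p(t)=\bar p$. To
describe it, let
\begin{align*}
\sigma_i&=1/\delta_i^{[1]}+1/\delta_i^{[2]},\\
x_e^{[k]}&=(I-\Lambda^{[k]}\tilde W)^{-1}
 (I-\Lambda^{[k]}-\Xi^{[k]})\bar p^{[k]}>\boldsymbol0,\\
H^{[k]}&=(I-\Lambda^{[k]}\tilde W)^{-1}\Xi^{[k]}W(\Delta^{[k]})^{-1},
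\end{align*}
and define, for $J\in\R_+^n$,
\begin{equation}\label{eq:F}
F_i(J)=\Big(\sigma_i+\sum_{k}
\frac1{\gamma_i^{[k]}(x_e^{[k]}+H^{[k]}J)_i}\Big)^{-1}.
\end{equation}
At an equilibrium with $s=\boldsymbol0$, the same flux $J_i^*$ crosses each
edge of the cycle $A^{[1]}\to D^{[1]}\to A^{[2]}\to D^{[2]}\to A^{[1]}$. Hence
\[
a_i^{[k]*}=J_i^*/\delta_i^{[k]},\qquad x^{[k]*}=x_e^{[k]}+H^{[k]}J^*,
\]
and the normalization of the fractions reads $J^*=F(J^*)$. Existence and
uniqueness are the content of Theorem~5 of \cite{A26a}. We also need a
comparison property, which follows from the usual argument for monotone
subhomogeneous maps \citep{Yates}.

\begin{lem}\label{lem:F}
Let Assumption~\ref{ass} hold, but allow arbitrary $\gamma_i^{[k]}>0$ and allow
$\xi_i^{[k]}=0$. Then $F$ has a unique fixed point $J^*$. It is positive and
depends continuously on the parameters and the budget. Moreover,
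$\boldsymbol0\le J\le F(J)$ implies $J\le J^*$.
\end{lem}
\begin{pf}
The map $F$ is continuous and monotone, with values in $(0,1]^n$, so Brouwer's
theorem gives a positive fixed point $J^*$. If $J\le F(J)$ and
$\alpha=\max_iJ_i/J_i^*>1$, then
$J\le F(\alpha J^*)<\alpha F(J^*)=\alpha J^*$, contradicting the definition of
$\alpha$. This proves comparison and uniqueness. Continuity follows from
uniqueness and compactness. \qed
\end{pf}

The \emph{gain} of a campaign, for a given initial state, and the
\emph{feedback share} of the benchmark are
\begin{align*}
G&=\max_{i,k}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}
 \frac{a_i^{[k]}(t)}{a_i^{[k]*}},\\
h&=\max_{i,k}\big(1-x_{e,i}^{[k]}/x_i^{[k]*}\big)\in(0,1).
\end{align*}
Since $x_e^{[k]}$ is the equilibrium opinion in the absence of adopters, $h$ is
the largest fraction of an opinion that is due to observed adoption. It depends
only on the parameters and the budget.

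\begin{prop}\label{prop:av}
Under Assumption~\ref{ass}, for every campaign with budget $\bar p$ there is
$J\in\R^n_+$ such that, for all $i$ and $k$,
\begin{gather}
\av{f_i^{[k]}}=\delta_i^{[k]}\av{a_i^{[k]}}=J_i,\label{eq:J}\\
\av{x^{[k]}}\le x_e^{[k]}+H^{[k]}J.\label{eq:xbar}
\end{gather}
\end{prop}
\begin{pf}
By \eqref{eq:s}, the flows $g_i^{[k]}$ are summable. Averaging \eqref{eq:a} and
\eqref{eq:d} gives \eqref{eq:J}. Averaging \eqref{eq:x} gives \eqref{eq:xbar},
since $(I-\Lambda^{[k]}\tilde W)^{-1}$ is nonnegative. \qed
\end{pf}

Thus the adoption ratio found by \cite{A26a} holds on average for every
campaign. In each community, timing multiplies the adoption of both
technologies by the same factor $J_i/J_i^*$.

\section{Bounds on the gain and their sharpness}\label{sec:bounds}
We first bound the flux of one community in terms of its mean opinions. We then
close the feedback loop over the network, and finally construct extremal
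examples.

\subsection{Flux of a single community}
We will replace the tail of a return time by a smaller positive definite
kernel, in the spirit of the linear programming bound of \cite{Delsarte}. The
next lemma provides that kernel.

\begin{lem}\label{lem:kernel}
For $k=1,2$, let $\delta_k\in(0,1]$ and $q_k=1-\delta_k$. Let $N_1,N_2$ be
independent, with $\Prob(N_k=j)=\delta_kq_k^j$ for $j\ge0$. Put $Y=N_1+N_2+4$
and $\sigma=1/\delta_1+1/\delta_2$. There is a random variable $Z$ on
$\{1,2,\dots\}$ such that
\begin{itemize}
\item[(i)] $\Prob(Z>j)\le\Prob(Y>j)$ for all $j$;
\item[(ii)] $\E Z\ge\sigma+1/2$;
\item[(iii)] $\E\sin((Z-\tfrac12)\omega)\ge0$ for $\omega\in(0,\pi]$.
\end{itemize}
\end{lem}
\begin{pf}
Let $m_k=\E N_k=q_k/\delta_k$, so that $\sigma=m_1+m_2+2$. We may assume
$m_2\le m_1$. The construction depends on the size of $m_2$.

\emph{Case $m_2\ge2$.} Let $\mathrm{Geo}(m)$ be the geometric law on
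$\{0,1,\dots\}$ with mean $m$, and let $V_k$ have the law
\[
(1+1/m_k)\,\mathrm{Geo}(m_k)-(1/m_k)\,\mathrm{Geo}(m_k/2).
\]
Its mass at $j$ is $m_k^{-1}[q_k^j-\frac2{2+m_k}(\frac{m_k}{2+m_k})^j]\ge0$, so
this is a probability law. Its mean is $m_k+1/2$, and
$\Prob(V_k\ge j)\le q_k^{j-1}=\Prob(N_k+1\ge j)$ for $j\ge1$. Take
$Z=U+V_1+V_2$, with independent terms and $U$ uniform on $\{1,2\}$. Then (i)
and (ii) hold.

Write $C=\cos(\omega/2)$ and $S=\sin(\omega/2)$. If $N$ has law
$\mathrm{Geo}(m)$, then $\E e^{\ii(N+1/2)\omega}=1/(C-\ii(1+2m)S)$. With
$a=1+2m_k$ and $b=1+m_k$, the number $\varphi_k=\E e^{\ii(V_k+1/2)\omega}$
therefore satisfies
\[
m_k\varphi_k=\frac{b\,(C+\ii aS)}{C^2+a^2S^2}-\frac{C+\ii bS}{C^2+b^2S^2}.
\]
Since $m_k\ge2$, we have $b^3\ge a^2$, hence
$b/(C^2+a^2S^2)\ge1/(C^2+b^2S^2)$. As $a\ge b$, both the real and the imaginary
part of $\varphi_k$ are nonnegative. The expectation in (iii) equals
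$C\,\mathrm{Im}(\varphi_1\varphi_2)\ge0$.

\emph{Case $m_2<2$.} Let $N=N_1+N_2$ and $\pi_j=\Prob(N=j)$. We first prove
that
\begin{equation}\label{eq:I}
I_r:=\sum_{j=0}^r(2j-r)\pi_j\le3\,\Prob(N>r),\qquad r\ge0.
\end{equation}
This is clear for $r=0$. With $u=1-z$, the generating function of $N$ is
$\Pi(z)=[(1+m_1u)(1+m_2u)]^{-1}$, and
\[
\sum_rI_rz^r=\frac{z\Pi'}{u}-\frac{z\Pi}{u^2}=z\,\Pi^2\,(m_1m_2-u^{-2}).
\]
If $\psi_r$ are the coefficients of $\Pi^2$, this says that
\[
I_{r+1}=m_1m_2\psi_r-\sum_{j=0}^r(r-j+1)\psi_j .
\]
Expanding $\Pi^2$ and using the beta integral, we get
\begin{align*}
\frac{\psi_r}{(\delta_1\delta_2)^2}&=\sum_{j+l=r}(j+1)(l+1)q_1^jq_2^l\\
&=\binom{r+3}3\!\int_0^1\!6w(1-w)(wq_1+(1-w)q_2)^r\,dw .
\end{align*}
Put $\nu=(r+2)^2/20$. The first line and $(j+1)(l+1)\le5\nu$ give
$\psi_r\le5\nu\,\delta_1\delta_2\pi_r$. The second line shows that
$\psi_j/\binom{j+3}3$ is nonincreasing in $j$, whence
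\[
\sum_{j=0}^r(r-j+1)\psi_j\ge
\psi_r\binom{r+5}5\Big/\binom{r+3}3\ge\nu\psi_r .
\]
Using $\nu(m_1m_2-\nu)\le(m_1m_2)^2/4$ and $q_2m_2\le4/3$, we find
\[
I_{r+1}\le\tfrac54\,q_2m_2\,q_1m_1\pi_r\le\tfrac53\,q_1m_1\pi_r .
\]
Since $\pi_{j+1}\ge q_1\pi_j$, we also have $\Prob(N>r+1)\ge q_1m_1\pi_r$. This
proves \eqref{eq:I}.

Now choose $M\ge4$ maximizing $\Prob(Y\le M)/M$, and call the maximum $\mu$.
Give $Z$ the mass $\mu$ at each of $1,\dots,M$, and the mass $\Prob(Y=j)$ at
each $j>M$. Maximality gives (i). By \eqref{eq:I},
\begin{align*}
2(\E Y-\E Z)&=\sum_{j\le M}(2j-M-1)\Prob(Y=j)\\
&=I_{M-4}+3\,\Prob(N\le M-4)\le3,
\end{align*}
which is (ii), because $\E Y=\sigma+2$.

The law of $Y$ is log-concave, hence unimodal. Maximality and $\Prob(Y=1)=0$
give $\Prob(Y=M+1)\le\mu<\max_{j\le M}\Prob(Y=j)$. The masses of $Z$ are thus
nonincreasing, so its law is a mixture of uniform laws on sets
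$\{1,\dots,r\}$. Property (iii) follows from Fej\'er's identity
$\sum_{j=1}^r\sin((j-\frac12)\omega)=\sin^2(r\omega/2)/\sin(\omega/2)$. \qed
\end{pf}

If $J_i>0$, then $\av{x_i^{[k]}}>0$ by \eqref{eq:J}, and we may define
\[
\tau_i^{[k]}=\frac1{\gamma_i^{[k]}\av{x_i^{[k]}}},\qquad
\theta_i^{[k]}=\Big(1-\frac{\gamma_i^{[k]}}2\Big)\tau_i^{[k]} .
\]
With constant opinions, the mean time needed to go around the cycle is
$\sigma_i+\tau_i^{[1]}+\tau_i^{[2]}$. The next result says that, apart from the
factors $1-\gamma_i^{[k]}/2$, timing can save no more than the smallest of the
three delays.

\begin{prop}\label{prop:two}
Under Assumption~\ref{ass}, for every campaign and every community with
$J_i>0$,
\begin{equation}\label{eq:two}
\frac1{J_i}\ge\max\big\{\sigma_i+\theta_i^{[1]},\ \sigma_i+\theta_i^{[2]},\
\theta_i^{[1]}+\theta_i^{[2]}\big\}.
\end{equation}
\end{prop}
\begin{pf}
Drop the index $i$, and let $Q_k=\av{f^{[k]}d^{[\ell]}}$. The Cauchy--Schwarz
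inequality and $x^{[k]}\le1$ give
\begin{equation}\label{eq:CS}
Q_k\ge J^2\tau^{[k]},\qquad \av{(f^{[k]})^2}\le\gamma^{[k]}Q_k .
\end{equation}

\emph{The first two bounds.} Along the given trajectory, the five fractions are
the law of a time-inhomogeneous Markov chain, which describes one individual.
Suppose that this individual leaves $D^{[\ell]}$ between times $t-j$ and
$t-j+1$. Before returning, it spends $N_k+1$ steps in $A^{[k]}$, at least one
step in $D^{[k]}$, and $N_\ell+1$ steps in $A^{[\ell]}$, with $N_1,N_2$ as in
Lemma~\ref{lem:kernel}. It has therefore not returned by time $t$ with
conditional probability at least $\Prob(Y>j)$. The events ``left at $t-j$ and
has not returned by $t$'' are disjoint, so
\[
d^{[\ell]}(t)+\sum_{j\ge1}\Prob(Y>j)\,f^{[k]}(t-j)\le1 .
\]
Put $K_j=\Prob(Z>|j|)$ and $c_j=\av{f^{[k]}(t)f^{[k]}(t-j)}\ge0$. Truncate the
sum, multiply by $f^{[k]}(t)$, average, and remove the truncation. By
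Lemma~\ref{lem:kernel}(i),
\begin{equation}\label{eq:ren}
J\ge Q_k+\sum_{j\ge1}K_jc_j
=Q_k-\frac{c_0}2+\frac12\sum_{j\in\mathbb Z}K_jc_j .
\end{equation}
The sequence $c_j-J^2$ is an autocovariance, hence, by Herglotz's theorem, the
Fourier transform of a finite nonnegative measure. The kernel $K$ is summable,
and Lemma~\ref{lem:kernel}(iii) gives
\[
\sum_{j\in\mathbb Z}K_je^{\ii j\omega}
=\frac{\E\sin((Z-\frac12)\omega)}{\sin(\omega/2)}\ge0 .
\]
Consequently $\sum_jK_jc_j\ge J^2\sum_jK_j=J^2(2\E Z-1)\ge2\sigma J^2$.
Inserting this and \eqref{eq:CS} in \eqref{eq:ren} yields
$J\ge J^2(\theta^{[k]}+\sigma)$.

\emph{The third bound.} We use a second-moment identity, as is customary for
the gain of entrainment \citep[cf.][]{Katriel}. Let $v=a^{[1]}+d^{[1]}$. Up to
a summable term, $v(t+1)-v(t)$ equals $\phi=f^{[1]}-f^{[2]}$. Averaging the
increments of $v^2$ gives $2\av{v\phi}+\av{\phi^2}=0$. Since $d^{[2]}\le1-v$
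and $d^{[1]}\le v$,
\begin{align*}
Q_1+Q_2&\le J-\av{v\phi}=J+\tfrac12\av{\phi^2}\\
&\le J+\tfrac12(\gamma^{[1]}Q_1+\gamma^{[2]}Q_2).
\end{align*}
By \eqref{eq:CS}, $J^2(\theta^{[1]}+\theta^{[2]})\le J$. \qed
\end{pf}

\subsection{Arbitrary networks}
Let $\bar\gamma=\max_{i,k}\gamma_i^{[k]}$.

\begin{thm}\label{thm:upper}
Let Assumption~\ref{ass} hold, and take any campaign with budget $\bar p$ and
any initial state.
\begin{itemize}
\item[(i)] If $h<1-\bar\gamma/2$, then
\begin{equation}\label{eq:upper}
G\le1+\frac{2+\bar\gamma}{2(2-\bar\gamma-2h)} .
\end{equation}
\item[(ii)] Let $\hat J$ be the fixed point of \eqref{eq:F} after each
$\gamma_i^{[k]}$ is multiplied by $4/(2-\gamma_i^{[k]})$, or by any larger
factor, such as $4$. Then, whatever the value of $h$,
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}a_i^{[k]}(t)\le
\frac{\hat J_i}{\delta_i^{[k]}}\qquad\text{for all }i,k.
\]
\end{itemize}
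\end{thm}
\begin{pf}
(i) Suppose $G>1$. Choose the horizons so that $G=\max_jJ_j/J_j^*$, and let $i$
attain the maximum. By \eqref{eq:xbar},
\[
\av{x^{[k]}}\le x_e^{[k]}+G\,(x^{[k]*}-x_e^{[k]})\le(1+(G-1)h)\,x^{[k]*}.
\]
Put $A=J_i\sigma_i$ and $B=J_i(\tau_i^{[1]}+\tau_i^{[2]})$. Then
\[
G=J_i\Big(\sigma_i+\sum_k\frac1{\gamma_i^{[k]}x_i^{[k]*}}\Big)
\le A+(1+(G-1)h)B .
\]
With $c=1-\bar\gamma/2$, Proposition~\ref{prop:two} gives $cB\le1$ and
$A+cB/2\le1$. The first inequality implies
\begin{equation}\label{eq:loop}
(G-1)(1-h/c)\le A+B-1 .
\end{equation}
The two together give $A+B-1\le(1-c/2)/c$. Hence $G-1\le(1-c/2)/(c-h)$, which
is \eqref{eq:upper}.

(ii) Let $\hat F$ be the modified map. If $J_i>0$, then \eqref{eq:two} gives
$1/J_i\ge\sigma_i+(\theta_i^{[1]}+\theta_i^{[2]})/2$, and \eqref{eq:xbar}
yields $J_i\le\hat F_i(J)$. This is also true if $J_i=0$. By
Lemma~\ref{lem:F}, $J\le\hat J$ for every choice of horizons. \qed
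\end{pf}

\begin{rem}[Uncontrolled dynamics and convex costs]
For constant $p>\boldsymbol0$, the theorem bounds the averages of every
trajectory of the uncontrolled model, whether or not it converges. It also
applies to convex running costs, such as the quadratic cost of \cite{A26b}: by
Jensen's inequality, replacing a campaign by its mean does not increase its
average cost.
\end{rem}

\subsection{Extremal networks}
Our examples are easiest to compute on the boundary of the parameter set. The
following lemma moves them inside.

\begin{lem}\label{lem:pert}
Take a periodic campaign and parameters as in Assumption~\ref{ass}, allowing
$\gamma_i^{[k]}=1$ and $\xi_i^{[k]}=0$. Suppose that the time averages of
$a_i^{[k]}$ converge to $\bar a$, uniformly over the initial states with
$s(0)=\boldsymbol0$. Let $\varepsilon>0$. For all sufficiently close parameters
satisfying Assumption~\ref{ass}, all sufficiently close positive campaigns of
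the same period, and all initial states with $s(0)\ne\boldsymbol1$, the lower
limit of these averages is at least $\bar a-\varepsilon$.
\end{lem}
\begin{pf}
In the perturbed system, opinions are bounded away from zero for $t\ge1$. If
$s_j<1$ at some time, the non-susceptible individuals of community $j$ go
around the cycle forever, so $\sum_ta_j^{[k]}(t)=\infty$ for both $k$. Then
$s_l(t)\to0$ whenever $W_{lj}>0$. By irreducibility, $s(t)\to\boldsymbol0$.

Choose a multiple $T$ of the period such that the unperturbed average over $T$
steps exceeds $\bar a-\varepsilon/2$ from every state with $s=\boldsymbol0$. By
uniform continuity, the perturbed average over $T$ steps exceeds
$\bar a-\varepsilon$ from every state with $s$ small enough. Now split time
into windows of length $T$. \qed
\end{pf}

\begin{thm}\label{thm:sharp}
Let $n\ge2$, $h_0\in(0,1)$ and $\varepsilon>0$. There are a model with $n$
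communities satisfying Assumption~\ref{ass} and a campaign of period four,
whose budget is its mean, such that $h\le h_0$ and
\begin{equation}\label{eq:lower}
G\ge1+\frac32\sum_{j=0}^{n-1}(2h_0)^j-\varepsilon
\end{equation}
whenever $s(0)\ne\boldsymbol1$. Consequently, over all models and campaigns
with $h\le h_0$,
\begin{equation}\label{eq:sup}
\sup G=\begin{cases}\dfrac{5-4h_0}{2-4h_0},&h_0<1/2,\\[2ex]
+\infty,&h_0\ge1/2.\end{cases}
\end{equation}
Moreover, no universal factor smaller than $4$ is valid in
Theorem~\ref{thm:upper}(ii).
\end{thm}
\begin{pf}
Take the directed ring $W_{i,i-1}=1$, with indices modulo $n$. Set
$\tilde W=I$, $\lambda_i^{[k]}=0$, $\beta_i^{[k]}=1/4$,
$\gamma_i^{[k]}=\delta_i^{[k]}=1$ and $\xi_i^{[k]}=\xi_i$, where $\xi_1=0$ and
$\xi_2,\dots,\xi_n\in(0,1)$ will be chosen below. Let $p_i^{[k]}(t)=1$ if
$t+1\equiv2i+2k\pmod4$, and $p_i^{[k]}(t)=0$ otherwise. All budgets equal
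$1/4$.

\emph{The periodic campaign.} Call community $i$ locked if, for both $k$, its
whole population is in $D^{[\ell]}$ at the times $t\equiv2i+2k$ and in
$A^{[k]}$ one step later. If $x_i^{[k]}(t+1)=p_i^{[k]}(t)$ for both $k$ from
some time on, then $i$ becomes locked within five steps. Indeed, each
individual reaches a dissatisfied compartment, waits for the next pulse, and
never misses a pulse afterwards. This applies to community $1$, because
$\xi_1=0$. Once $i-1$ is locked, we have $a_{i-1}^{[k]}(t)=p_i^{[k]}(t)$, so
\eqref{eq:x} gives $x_i^{[k]}(t+1)=p_i^{[k]}(t)$. Starting from
$s(0)=\boldsymbol0$, all communities are thus locked after a bounded time, and
every average adoption level is $1/4$.

\emph{The constant campaign.} At equilibrium, both opinions of community $i$
equal $x_i^*=(1-\xi_i)/4+\xi_iJ_{i-1}^*$. Its gain is
\[
G_i=\frac1{4J_i^*}=\frac12+\frac1{2x_i^*},\qquad G_1=\frac52 .
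\]
Fix $h_1\in(0,h_0)$, and choose $\xi_2,\dots,\xi_n$ successively so that
$\xi_iJ^*_{i-1}/x_i^*=h_1$. This is possible because the ratio increases from
$0$ to $1$ with $\xi_i$. Then $(1-\xi_i)/4=(1-h_1)x_i^*$ and
$\xi_i/4=h_1G_{i-1}x_i^*$. Adding these identities gives
\[
G_i-1=\tfrac32+2h_1(G_{i-1}-1),
\]
so $G_n=1+\frac32\sum_{j<n}(2h_1)^j$.

\emph{Conclusion.} Take $h_1$ close to $h_0$, and perturb the switching rates,
$\xi_1$ and the campaign. Lemmas~\ref{lem:F} and~\ref{lem:pert} give $h\le h_0$
and \eqref{eq:lower}. Letting $n\to\infty$ and comparing with
\eqref{eq:upper}, where $\bar\gamma<1$, proves \eqref{eq:sup}. Finally, if the
switching rates are multiplied by $C<4$, the equilibrium flux of community $1$
in the unperturbed example is $1/(2+8/C)<1/4$. This strict inequality survives
the perturbation. \qed
\end{pf}

\begin{rem}[Total adoption]
In the unperturbed example, the gain of the whole population is the harmonic
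mean of $G_1,\dots,G_n$, which has the same limit as $G_n$. Hence
\eqref{eq:sup} also holds when adoption is summed over the communities.
\end{rem}

\section{Slow switching}\label{sec:slow}
The examples above have switching and dissatisfaction rates close to one. Such
rates are admissible in \cite{A26a}, although they violate the further
restriction $\gamma_i^{[1]}+\gamma_i^{[2]}\le1$ of \cite{A26b}. One might
suspect that the gain is only an effect of discrete time. We now show that it
is not, and compute it when one technology is much worse than the other. The
relevant constant is
\[
\kappa=\max_{y>0}\frac{3(e^y-1)}{y(e^y+2)}\approx1.0926 .
\]

It arises from a planar problem. Consider positive masses $P_0,P_1,P_2$ with
sum one and indices modulo $3$. A \emph{move} of type $j$ and size
$b\in(0,P_j)$ transfers $b$ from $P_j$ to $P_{j+1}$, at \emph{cost}
$\log(P_j/(P_j-b))$. A \emph{loop} is a nonempty finite sequence of moves that
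returns to its starting point. In a loop, the three types have the same total
size $\Phi$. Let $R_j$ be the total cost of the moves of type $j$.

\begin{lem}\label{lem:loop}
Every loop satisfies $\sum_j\Phi/R_j\le\kappa$.
\end{lem}
\begin{pf}
We treat loops of three moves first, and then reduce the general case to them.

\emph{Triangles.} Suppose that the loop consists of moves of types $0,1,2$, in
this cyclic order, each of size $b$. If move $j$ leaves the mass $v_j$ behind,
then $\sum_jv_j=1-b$ and
\[
\frac b{R_j}=\frac b{\log(1+b/v_j)}=\int_0^1v_j^{1-w}(v_j+b)^w\,dw .
\]
This is concave in $v_j$. Thus $\sum_jb/R_j\le3b/y$, where
$y=\log(1+3b/(1-b))$. Since $b=(e^y-1)/(e^y+2)$, the claim follows.

\emph{General loops.} Fix a loop and put $w_j=\Phi/R_j$. To any loop, with
totals $\Phi'$ and $R_j'$, assign the value
\[
V=\kappa\Phi'+\sum_j(w_j^2R_j'-2w_j\Phi').
\]
The fixed loop has value $\Phi(\kappa-\sum_jw_j)$, so it suffices to prove that
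$V\ge0$ always. Completing the square gives
$V\ge\Phi'(\kappa-\sum_j\Phi'/R_j')$, so triangles have $V\ge0$. We argue by
induction on the number $m\ge3$ of moves, read cyclically.

Two consecutive moves of the same type can be merged without changing $V$. We
may therefore assume that each consecutive pair is either \emph{forward}, with
types $(j,j+1)$, or \emph{backward}, with types $(j+1,j)$. Exchanging the moves
of a backward pair leaves the source of move $j$ unchanged and enlarges the
source of move $j+1$. The exchange is thus feasible and does not increase $V$.

If both kinds of pairs occur, some three consecutive moves have types
$(j,j+1,j)$. An exchange and a merge then reduce $m$. If all pairs are
backward, then $m$ is a multiple of $3$, and one exchange makes exactly three
pairs forward. This gives a triangle if $m=3$, and the previous case otherwise.

It remains to consider $m\ge6$ with all pairs forward. The loop traces a closed
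polygon in the plane $\sum_jP_j=1$, which turns by $2\pi/3$ in the same
direction at every vertex. Its total turning is at least $4\pi$ in absolute
value, whereas that of a simple closed polygon is $\pm2\pi$ \citep{Hopf}.
Adjacent edges are not parallel, so two nonadjacent edges meet. Cutting at a
common point gives two loops whose values add up to $V$. Each has at least
three moves, and together they have at most $m+2$. The induction hypothesis
applies to both. \qed
\end{pf}

\begin{thm}\label{thm:slow}
For $\eta\in(0,1)$, consider the models that satisfy Assumption~\ref{ass} and
\begin{equation}\label{eq:slow}
\bar\gamma\le\eta,\qquad
\min_k\delta_i^{[k]}\le\eta\max_k\delta_i^{[k]}\quad\text{for all }i.
\end{equation}
Put $L=-\log(1-\eta)/\eta$.
\begin{itemize}
\item[(i)] If $h<1-\eta/2$, then every campaign and every initial state satisfy
\[
G\le1+\frac{L\kappa+\eta-1}{1-h/(1-\eta/2)} .
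\]
\item[(ii)] For every $\varepsilon>0$ there are such a model, with one
community and all rates $\beta,\gamma,\delta$ at most $\eta$, and a periodic
campaign for which $h\le\varepsilon$ and $G\ge\kappa-\varepsilon$ whenever
$s(0)\ne1$.
\end{itemize}
In particular, the supremum of $G$ under \eqref{eq:slow} and $h\le h_0$ tends
to $\kappa$ as $\eta,h_0\to0$.
\end{thm}
\begin{pf}
(i) Suppose $G>1$, choose the horizons and $i$ as in the proof of
Theorem~\ref{thm:upper}, and drop the index $i$. By symmetry, assume
$\delta^{[2]}\le\eta\delta^{[1]}$. Then
$J/\delta^{[1]}\le\eta\av{a^{[2]}}\le\eta$. In view of \eqref{eq:loop}, it is
enough to prove
\begin{equation}\label{eq:three}
J\big(1/\delta^{[2]}+\tau^{[1]}+\tau^{[2]}\big)\le L\kappa .
\end{equation}

We first remove the susceptibles. Fix $\varepsilon\in(0,1)$, and choose $t_0$
after which first adoptions total at most $\varepsilon$. Multiply the four
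fractions $a^{[k]}(t_0),d^{[k]}(t_0)$ by $1-\varepsilon$, and add positive
amounts to them so that they sum to one. Let this auxiliary population, marked
by hats, follow \eqref{eq:a}--\eqref{eq:d} with $g=0$ and the original
opinions. These equations are linear, positive and mass preserving, so
$\av{\hat f^{[1]}}\ge(1-\varepsilon)(J-\varepsilon)$.

Set $P_0=\hat a^{[2]}$, $P_1=\hat d^{[2]}$ and
$P_2=\hat a^{[1]}+\hat d^{[1]}$. In one step, $P_j$ passes at most
$\rho_j(t)P_j(t)$ to $P_{j+1}$, where
\[
\rho_0=\delta^{[2]},\qquad\rho_1=\gamma^{[1]}x^{[1]},\qquad
\rho_2=\gamma^{[2]}x^{[2]} .
\]
These numbers are at most $\eta$, so the masses stay positive. Perform the
nonzero transfers of each step one after another. The source of move $j$ then
holds at least $P_j(t)$, so the move costs at most
$-\log(1-\rho_j(t))\le L\rho_j(t)$.

To close the path at time $T$, make moves of types $0,1,2,0$, each transferring
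the excess of $P_j$ over $P_j(t_0)$, if there is any. This returns to $P(t_0)$,
and each of these moves costs at most $-\log\min_jP_j(t_0)$. The resulting loop
has
\[
\Phi\ge\sum_{t_0\le t<T}\hat f^{[1]}(t),\qquad
R_j\le L\sum_{t<T}\rho_j(t)+O(1).
\]
Apply Lemma~\ref{lem:loop}, let $T\to\infty$ along the horizons, and then let
$\varepsilon\to0$. This proves \eqref{eq:three}.

(ii) Let $y$ attain the maximum defining $\kappa$, and fix an integer $M$ with
$\gamma:=1-e^{-y/M}\le\eta$. Take $n=1$, $\lambda^{[k]}=\xi^{[k]}=0$,
$\beta^{[k]}=\eta/2$, $\gamma^{[k]}=\delta^{[1]}=\gamma$ and
$\delta^{[2]}=1-e^{-y/T}$. For large $T$, \eqref{eq:slow} holds. In each period
of length $T$, set $p^{[1]}=1$ for the first $M$ steps, pause for
$\lfloor\sqrt T\rfloor$ steps, and set $p^{[2]}=1$ for the next $M$ steps. All
other values are zero, so both budgets equal $M/T$.

Let $s=0$. As $T\to\infty$, the transition matrix of one period converges to
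the composition of three operations. A fraction $1-e^{-y}$ of $D^{[2]}$ enters
$A^{[1]}$, which empties into $D^{[1]}$ during the pause. The same fraction of
$D^{[1]}$ then enters $A^{[2]}$. Finally, the same fraction of $A^{[2]}$ enters
$D^{[2]}$.

Under the limit matrix, every state leads to $D^{[2]}$ with positive
probability. Hence, for large $T$, there is a unique periodic solution, it
attracts uniformly, and its value at the start of a period converges to the
stationary law of the limit matrix. With $v=1/(e^y+2)$ and $b=(e^y-1)v$, that
law gives mass $v+b$ to $D^{[2]}$ and mass $v$ to each of $D^{[1]}$ and
$A^{[2]}$. Each operation transfers $b$, so $TJ\to b$.

On the other hand, $\delta^{[2]}\le y/T$ and $M\gamma\le y$ give
\[
1/J^*\ge1/\delta^{[2]}+2T/(M\gamma)\ge3T/y .
\]
Thus $J/J^*\ge3b/y-o(1)=\kappa-o(1)$. Fix a large $T$, and use
Lemmas~\ref{lem:F} and~\ref{lem:pert} to make $\xi^{[k]}$ and the campaign
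positive. \qed
\end{pf}

\section{Numerical Values}\label{sec:num}
Table~\ref{tab} evaluates the formulas above. Its first row is exact, up to
rounding. The other two rows are upper bounds, and the first entry of the last
row is sharp.

\begin{table}[h]
\centering
\caption{Largest gain for a given feedback share.}\label{tab}
\begin{tabular}{lcccc}
\hline
$h$ & $\to0$ & $0.1$ & $0.25$ & $0.4$\\
\hline
all rates, \eqref{eq:sup} & 2.500 & 2.875 & 4.000 & 8.500\\
$\bar\gamma=0.1$, \eqref{eq:upper} & 1.553 & 1.618 & 1.750 & 1.955\\
$\eta\to0$ in Theorem~\ref{thm:slow} & 1.093 & 1.103 & 1.124 & 1.155\\
\hline
\end{tabular}
\end{table}

The last row concerns a market with a poor technology and a much better one.
\cite{A26a} observed in simulations that marketing a lower-quality technology
creates future customers for its rival. The campaign of
Theorem~\ref{thm:slow}(ii) exploits this effect repeatedly: a burst for the
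poor technology fills the compartment from which the good one recruits, just
before the good one is promoted. In the limit considered there, this raises
both adoption levels by about $9\%$ at the same budget, and no policy does
better.

\section{Conclusion}\label{sec:concl}
In the two-technology adoption-opinion model, timing cannot change the long-run
adoption ratio of a community, but it can enlarge the market. Over all
admissible rates and networks, the largest gain is given by \eqref{eq:sup}, and
it becomes unbounded when feedback may account for half of an opinion. With
slow switching, a large quality gap and weak feedback, it tends to $\kappa$.

We have not determined the exact gain for a fixed $\bar\gamma<1$. In
particular, if the condition on the quality gap is dropped, our results only
place the limiting supremum as $\bar\gamma,h\to0$ between $\kappa$ and $3/2$.
The case of three or more technologies, in which individuals no longer follow a
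single cycle, is also open.

\end{document}
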